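\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pr}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\im}{\operatorname{im}}

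\title{Perturbing costs and bounds breaks the $\sqrt n$ iteration barrier\\ for linear programs with bounded solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present an interior point algorithm for linear programs whose primal and dual optimal solutions satisfy known coordinatewise bounds. Let the lower bound and the cost of each of the $n$ variables be perturbed independently, by a fraction $\sigma$ of these bounds. The constraint matrix is arbitrary and is not perturbed. If the optimum of the perturbed program respects the bounds, our algorithm finds it exactly. The expected number of linear systems solved on this event is $\widetilde O((n/\sigma)^{1/3})$, in real arithmetic. This is polynomially below the classical $\sqrt n$ bound whenever $\sigma\ge n^{-1/2+\Omega(1)}$.

The result follows from a deterministic one. We assign to each optimal solution within the bounds a \emph{degeneracy parameter} $\cT$, which lies between $(n/2)^{1/3}$ and $\sqrt n$. We show that $\widetilde O(\cT\log(1/\eps))$ linear systems suffice for accuracy $\eps$. The algorithm replaces the central path equations $x_js_j=\mu$ by cubic ones, and combines Newton steps on the undecided variables with proximal steps on all others. In the worst case the exponent remains $1/2$.
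\end{abstract}

\section{Introduction}\label{sec:intro}

We study how many linear systems are needed to solve a primal-dual pair of linear programs
\begin{equation}\label{LP}\tag{LP}
\begin{aligned}
\min\;&\pr{c}{x}\\ \mA x&=b\\ x&\ge\0\,,
\end{aligned}
\qquad\qquad
\begin{aligned}
\max\;&\pr{b}{y}\\ \mA^\top y+s&=c\\ s&\ge\0\,,
\end{aligned}
\end{equation}
where $\mA\in\R^{m\times n}$ has rank $m$ and $n\ge2$. An iteration of an interior point method (IPM) solves one system with matrix $\mA\diag(d)\mA^\top$, for a positive vector $d$. Such systems can be solved in polylogarithmic arithmetic depth~\cite{Ber84}. The number of iterations therefore also bounds the parallel time, up to logarithmic factors.

\paragraph{The $\sqrt n$ barrier}
Renegar~\cite{Ren88} showed that $O(\sqrt n)$ iterations halve the duality gap. Lee and Sidford~\cite{LS14} replaced $n$ by the rank, at the cost of logarithmic factors. For programs with $m\approx n/2$, the exponent $1/2$ has not changed since 1988. The exponent $1/3$ is known for unit capacity flows~\cite{KLS20,AMV20} and for quadratic programs given by symmetric $M$-matrices~\cite{Vla25}. It is also known for $\ell_\infty$ regression, with a polynomial dependence on the accuracy~\cite{EV19,CJJ20}.

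Allamigeon, Dadush, Loho, Natura, and V\'egh~\cite{ADLNV22} gave an IPM that is within a factor $O(n^{1.5}\log n)$ of the best piecewise linear trajectory near the central path, on every instance. Their method crosses long straight parts of the path quickly. On the curved parts it still pays $\sqrt n$ iterations per halving of the gap. This remaining factor is the subject of the present paper.

\paragraph{Perturbed programs}
Smoothed analysis explains why the simplex method avoids its worst case~\cite{ST04}. For IPMs, the analysis of Dunagan, Spielman, and Teng~\cite{DST11} controls the number of halvings, but retains the factor $\sqrt n$. Both analyses perturb every entry of $\mA$, which destroys sparsity and any other structure. We perturb only the variable bounds and the costs. This is the kind of perturbation that solvers apply against degeneracy (see~\cite{BBHK25}), although our bound improves on $\sqrt n$ only for larger perturbations than theirs.

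\subsection{Contributions}

The input includes two vectors $X,S\in\R^n_{++}$. We call an optimal pair $(x^\star,s^\star)$ of \eqref{LP} \emph{bounded} if $x^\star\le X$ and $s^\star\le S$. We let
\[
M\coloneqq \frac{\max_jX_jS_j}{\min_jX_jS_j}\,.
\]
For example, a common bound on all entries gives $M=1$. The notation $\widetilde O$ hides factors polylogarithmic in $n$, $M$ and $1/\sigma$. Our algorithm \textsc{Cubic-IPM} needs no feasible starting point.

\paragraph{A cube root bound for every constraint matrix}
Replacing $b$ by $b+\mA\alpha$ amounts to moving the lower bounds from $\0$ to $-\alpha$. Our main result concerns this perturbation, together with a perturbation of the costs.

\begin{theorem}\label{thm:smoothed}
Fix any $\mA,\bar b,\bar c,X,S$ and $\sigma\in(0,1]$. Let the $2n$ random variables $\alpha_j/X_j$ and $\beta_j/S_j$ be independent, with densities at most $1/\sigma$. Let $\cE$ be the event that \eqref{LP} with $b=\bar b+\mA\alpha$ and $c=\bar c+\beta$ has a bounded optimal pair. Almost surely on $\cE$, \textsc{Cubic-IPM} returns this pair exactly. The number $N_{\rm sys}$ of linear systems that it solves satisfies
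\[
\E\big[N_{\rm sys}\,1_\cE\big]=O\Big(\Big(\frac n\sigma\Big)^{1/3}\log^{7/3}(n)\,\log\frac{nM}{\sigma}\Big)\,.
\]
\end{theorem}

No condition number of $\mA$ appears. Outside $\cE$ the algorithm may fail to stop, but it never returns a wrong answer. To our knowledge, no earlier bound of the form $n^{1/2-\Omega(1)}$ for exact solutions holds for arbitrary matrices and arbitrary $\bar b,\bar c$ under such perturbations. The theorem also holds for convex quadratic programs (Remark~\ref{rem:qp}).

For a broad family of programs, the event $\cE$ always occurs. Consider an arbitrary system $\mB x\le e$ in a box, with penalties on its violation:
\begin{equation}\label{eq:elastic}
\min\big\{\pr{c}{x}+\pr{w}{(\mB x-e)_+}:\ \0\le x\le u\big\}\,,\qquad u,w>\0\,.
\end{equation}
Its standard form has variables $x,x',p,q\ge\0$ and constraints $x+x'=u$ and $\mB x-p+q=e$. We assign the \emph{scale} $u$ to $x$ and $x'$, and the scale $|c|+|\mB|^\top w$ to their dual slacks. We assign the scale $|\mB|u+|e|$ to $p$ and $q$, and the scale $w$ to their dual slacks. We assume that all scales are positive.

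\begin{corollary}\label{cor:elastic}
In the standard form of \eqref{eq:elastic}, choose each $\alpha_j$ and each $\beta_j$ independently and uniformly between $0$ and $\sigma\le1$ times the corresponding primal or dual scale. Let $X,S$ be three times the scales. Then, for every matrix $\mB$, the perturbed program is solved exactly with $\widetilde O((n/\sigma)^{1/3})$ linear systems in expectation.
\end{corollary}

\paragraph{The degeneracy parameter}
Randomness enters only through the sizes of the entries of the optimal solution. The following quantity records what is needed.

\begin{definition}[Degeneracy parameter]\label{def:T}
For a bounded optimal pair $z^\star=(x^\star,s^\star)$, let $\zeta_j\coloneqq x^\star_j/X_j+s^\star_j/S_j\in[0,1]$, and
\[
\cT(z^\star)\coloneqq\min\Big\{T\ge1:\ \sum_{j=1}^n\frac1{1+T\zeta_j}\le T^2\Big\}\,.
\]
\end{definition}

The sum is a soft count of the indices that look degenerate at resolution $1/T$. We always have $(n/2)^{1/3}\le\cT\le\sqrt n$. If $\zeta_j\ge1/\kappa$ for all but $k$ indices, then the sum is at most $k+n\kappa/T$, and so $\cT=O(\sqrt k+(n\kappa)^{1/3})$.

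We call $(x,s)$ an \emph{$\eps$-solution} if it satisfies the equality constraints of \eqref{LP} for some $y$, and
\[
x\ge-\eps X\,,\qquad s\ge-\eps S\,,\qquad \pr xs\le\eps\min_jX_jS_j\,.
\]

\begin{theorem}\label{thm:det}
Let $z^\star$ be any bounded optimal pair of \eqref{LP}, and let $\cT=\cT(z^\star)$.
\begin{enumerate}[label=(\roman*)]
\item For $\eps\in(0,1]$, \textsc{Cubic-IPM} finds an $\eps$-solution with $O(\cT\log^2(n)\log(nM/\eps))$ linear systems.
\item If $z^\star$ is the only optimal pair and $\zeta_{\min}\coloneqq\min_j\zeta_j>0$, then \textsc{Cubic-IPM} finds $z^\star$ exactly with $O(\cT\log^2(n)\log(nM/\zeta_{\min}))$ linear systems.
\end{enumerate}
The algorithm is deterministic, and is given neither $\cT$ nor $\zeta_{\min}$.
\end{theorem}

Thus, the algorithm is never worse than the $\sqrt n$ bound by more than logarithmic factors. It needs $n^{1/2-o(1)}$ iterations only if every bounded optimal pair has $n^{1-o(1)}$ entries $\zeta_j$ below $n^{-1/2+o(1)}$.

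\paragraph{What remains open}
We do not break the $\sqrt n$ barrier in the worst case. The dependence on $1/\sigma$ is polynomial, and Theorem~\ref{thm:smoothed} gives no improvement for $\sigma\le n^{-1/2}$. We need bounds on the dual solution as well as on the primal one, and loose bounds require proportionally larger perturbations. We work with exact real arithmetic and do not analyze bit complexity.

\subsection{Techniques}

In this overview we take $X=S=\1$, fix $T\approx\cT$, and ignore logarithmic factors.

\paragraph{From an $\ell_1$ bound to an $\ell_2$ bound}
At the central path point with parameter $\mu$, we have $\pr{x^\star}{s}+\pr{s^\star}{x}=n\mu$. Equivalently,
\[
\sum_j\Big(\frac{x^\star_j}{x_j}+\frac{s^\star_j}{s_j}\Big)=n\,.
\]
This identity underlies the near-monotonicity of the path~\cite{VY96} and its comparison with the max central path~\cite{ADLNV22}. It controls the future growth of the variables only in $\ell_1$. It allows, for instance, $\sqrt n$ variables to grow by a factor $\sqrt n$, one after the other.

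We use instead the cubic equations
\begin{equation}\label{eq:cubic-intro}
x_js_j\,(x_j+s_j+1/T)=\mu\,.
\end{equation}
If $x_j$ is larger than both $s_j$ and $1/T$, then $s_j\approx\mu/x_j^2$. A bound on $\pr{x^\star}{s}$ now bounds $\sum_jx^\star_j/x_j^2$ over these indices, and hence $\sum_j(x^\star_j/x_j)^2$. The larger member of each such pair thus has its growth controlled in $\ell_2$. The price is a larger total weight $\sum_jx_js_j/\mu$. We show that this weight is governed by $\sum_j1/(\zeta_j+1/T)\le T^3$, a property of the optimal solution alone.

\paragraph{Hard and soft pairs}
We call a pair $(x_j,s_j)$ \emph{hard} if both members are at most $1/T$, and \emph{soft} otherwise. A hard pair has weight about $T$, so there are $O(T^2)$ hard pairs. Ordinary Newton steps would handle these alone in $O(T)$ iterations. On a soft pair we apply a proximal step to the larger member, and treat the smaller member as its multiplier. The squared distance to be covered is $O(T^3)$, so the soft pairs alone would also take $O(T)$ iterations.

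\paragraph{Adding the two costs}
Nesting one method inside the other would give $T^2$ iterations. We instead run both in a single linear system. Each pair carries a nonnegative potential, defined in terms of the unknown $z^\star$, and these potentials add up to $O(\mu T^3)$. An iteration either takes a full step, of length $\Omega(1/T)$, or is damped because some variables move too fast. In the second case, it uses up $\Omega(\mu T^2)$ of the potential, whichever type of pair is responsible. The matrix $\mA$ enters the analysis only through the orthogonality of its kernel and its row space.

\subsection{Related Work}

Deza, Nematollahi, and Terlaky~\cite{DNT08} showed that the $\sqrt n$ bound is nearly tight in the usual neighborhoods of the logarithmic central path. Exponential lower bounds for path-following methods, on programs of exponential encoding length, appear in~\cite{ABGJ18,AGV22}. Our algorithm does not stay near the central path of a barrier for the feasible region.

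Ye~\cite{Ye94} bounded the number of iterations in terms of the smallest entry of a strictly complementary solution. He deduced an $O(\sqrt n\log n)$ bound for random programs; see also~\cite{AJPY99,ST03}. In these results the solution affects only the logarithmic factor. In Theorem~\ref{thm:det} it affects the exponent.

Two recent advances concern the total work. Jiang, Kyng, and Z\"ocklein~\cite{JKZ26} solve linear programs to high accuracy in matrix multiplication time. Their method takes logarithmically many long steps, each consisting of $\widetilde O(n^2)$ sequential coordinate updates. A strongly polynomial algorithm for linear programming was given by OpenAI in 2026, and its exponent was reduced by Li, Tang, and Fang~\cite{LTF26}, to whom we refer for an account. Neither result gives a sequential depth below $\sqrt n$.

Several of our ingredients have precedents. The step on soft pairs is a linearized proximal version of the exponential method of multipliers~\cite{TB93}. The cube root accounting for such steps follows the Newton proximal extragradient method of Monteiro and Svaiter~\cite{MS12}, and is related to width reduction~\cite{CKMST11}. Damping in place of a line search is used in~\cite{CHJJS22}. Raising the weight of troublesome variables is central to the flow algorithms~\cite{Mad13,KLS20,AMV20}. The two branches of \eqref{eq:cubic-intro} resemble the optimality conditions of an inverse barrier; see~\cite{PRT02} for IPMs based on power functions. Chubanov~\cite{Chu15} also measures progress by inequalities on the unknown solution. Lemma~\ref{lem:anti} is an isolation argument in the spirit of~\cite{BV06,ST03}. What is new here is the symmetric cubic curve with its self-bounding property, and the potential that makes the two costs additive.

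\subsection{Organization of the Paper}

Section~\ref{sec:prelim} normalizes the problem. Section~\ref{sec:curve} introduces the cubic curve and centered points. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} bounds the length of one phase. Section~\ref{sec:recover} recovers solutions and proves Theorem~\ref{thm:det}. Section~\ref{sec:smoothed} proves Theorem~\ref{thm:smoothed} and Corollary~\ref{cor:elastic}.

\section{Preliminaries}\label{sec:prelim}

Products, quotients and inequalities of vectors are coordinatewise, and logarithms are natural. For $z=(x,s)\in\R^{2n}$ we write $z_j=(x_j,s_j)$ for the $j$th pair. For a quantity $F$ updated in an iteration, $F^+$ is its new value and $\Delta F\coloneqq F^+-F$.

\paragraph{Normalized form}
From now on we divide $x$ by $X$ and $s$ by $S$. Let
\[
\cL\coloneqq\big\{(x/X,\,s/S):\ \mA x=b,\ s-c\in\im(\mA^\top)\big\}\,,\qquad \omega_j\coloneqq X_jS_j\,,
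\]
and let $\omega_{\min}$ and $\omega_{\max}$ be the extreme values of $\omega$. The set $\cL$ is an affine space of dimension $n$. Any two of its points satisfy
\begin{equation}\label{eq:monotone}
\sum_j\omega_j(x_j-x'_j)(s_j-s'_j)\ge0\,,
\end{equation}
in fact with equality. A \emph{solution} is a point $(x,s)\in\cL$ with $x,s\ge\0$ and $xs=\0$. Solutions correspond to optimal pairs, and bounded optimal pairs to solutions in $[0,1]^{2n}$.

\begin{proposition}\label{prop:system}
For any $\kappa\in\R^n_{++}$ and $r\in\R^n$, exactly one point of $\cL$ satisfies $s+\kappa x=r$. It can be found by solving one system with a matrix $\mA\diag(d)\mA^\top$, where $d>\0$.
\end{proposition}
\begin{proof}
By \eqref{eq:monotone}, the difference of two such points satisfies $-\sum_j\omega_j\kappa_j(x_j-x'_j)^2\ge0$, so it is zero. The affine map $(x,s)\mapsto s+\kappa x$ from $\cL$ to $\R^n$ is therefore injective, and hence bijective. Substituting for $s$ and then for $x$ in the constraints of \eqref{LP} leaves a system in $y$ of the stated form.
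\end{proof}

\paragraph{Model of computation}
We count linear systems. Besides its linear system, an iteration performs $O(n)$ arithmetic operations, comparisons, square roots and exponentials on real numbers.

\paragraph{Standing assumptions}
The algorithm has a parameter $T\ge2$, and we set $\xi\coloneqq1/T$. In statements that involve $z^\star$, we fix a solution $z^\star=(x^\star,s^\star)\in[0,1]^{2n}$ and assume $T\ge\cT(z^\star)$. With $\zeta=x^\star+s^\star$, this gives
\begin{equation}\label{eq:T}
\sum_j\frac1{\zeta_j+\xi}\le T^3\,,\qquad\text{and hence}\qquad n\le2T^3\,.
\end{equation}
We measure progress by the linear function
\[
\Psi(z)\coloneqq\sum_j\Psi_j(z)\,,\qquad\Psi_j(z)\coloneqq\omega_j(x^\star_js_j+s^\star_jx_j)\,.
\]
For $z\in\cL$, equality in \eqref{eq:monotone} shows that $\Psi(z)=\sum_j\omega_jx_js_j$ is the duality gap. We will mostly apply $\Psi$ to positive vectors outside $\cL$.

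\section{The Cubic Curve}\label{sec:curve}

For $\nu\in(0,1]$ and $x>0$, let $\gamma_\nu(x)$ be the unique $s>0$ with $xs(x+s+\xi)=\nu$. The map $\gamma_\nu$ is a decreasing involution of $(0,\infty)$, and $\nu/3\le\gamma_\nu(1)\le\nu$. We define
\[
\Gamma_\nu\coloneqq\{(x,\gamma_\nu(x)):\gamma_\nu(1)\le x\le1\}\,,\qquad
K_\nu\coloneqq\{(x,s)\in\R^2_{++}:xs(x+s+\xi)\ge\nu\}\,.
\]
The arc $\Gamma_\nu$ is symmetric in its two coordinates and is contained in $[\nu/3,1]^2$. The set $K_\nu$ is closed under increasing coordinates. It is also convex, because $\log x+\log s+\log(x+s+\xi)$ is concave.

The next lemma is the self-bounding property of the curve. A product $xs$ is large only if it is paid for by $\Psi$, or if the index is nearly degenerate at the optimum.

\begin{lemma}\label{lem:self}
Let $x,s>0$ satisfy $xs(x+s+\xi)\le\nu$. Then for every $j\in[n]$ and $\lambda\in(0,1]$,
\[
xs\le\lambda(x^\star_js+s^\star_jx)+\frac{\nu}{\lambda(\zeta_j+\xi)}\,.
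\]
\end{lemma}
\begin{proof}
By complementarity and symmetry, we may assume $x^\star_j=\zeta_j$. If $x\le\lambda\zeta_j$, then $xs\le\lambda x^\star_js$. Otherwise, $xs\le\nu/(\lambda\zeta_j+\xi)\le\nu/(\lambda(\zeta_j+\xi))$.
\end{proof}

\begin{definition}[Centered point]
For $\mu>0$, let $\nu_j(\mu)\coloneqq\min\{1,\mu/\omega_j\}$. A vector $z$ is \emph{on the curve at $\mu$} if $z_j\in\Gamma_{\nu_j(\mu)}$ for all $j$. It is \emph{$\mu$-centered} if, in addition, $\Psi(z)\le900\mu T^3$.
\end{definition}

A starting point is immediate. For $\mu=\omega_{\max}$, the vector with $z_j=(1,\gamma_1(1))$ for all $j$ is $\mu$-centered, since $\Psi(z)\le n\mu\le2\mu T^3$.

\paragraph{Orienting the pairs}
Let $z$ be on the curve at $\mu$. We set
\[
\rho_j\coloneqq\max\{x_j,s_j\}\,,\qquad v^0_j\coloneqq\min\{x_j,s_j\}\,,\qquad\pi_j\coloneqq\rho_jv_j^0\,.
\]
While working with $z$, we list the $j$th pair of \emph{every} vector in the order in which $z_j$ reads $(\rho_j,v^0_j)$. In this order, we denote $z^\star_j$ by $(u^\star_j,v^\star_j)$. Neither \eqref{eq:monotone} nor $\Psi$ is affected by the order.

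The index $j$ is \emph{hard} if $\rho_j\le\xi$, and \emph{soft} otherwise. A hard index has $\nu_j(\mu)\le3\xi^3<1$. Hence, $\omega_j\pi_j=\mu/(\rho_j+v^0_j+\xi)$, and
\begin{equation}\label{eq:hardweight}
\nu_j(\mu)=\mu/\omega_j\,,\qquad\mu T/3\le\omega_j\pi_j\le\mu T\qquad\text{for hard }j.
\end{equation}

\begin{lemma}\label{lem:centered}
Let $z$ be $\mu$-centered. Then the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\sum_j\omega_j\pi_j\le60\mu T^3$.
\item $\sum_{j\text{ soft}}(u^\star_j/\rho_j)^2\le2718\,T^3$.
\item $v^\star_j\le2700\,T^3v^0_j$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Lemma~\ref{lem:self} with $\lambda=1/30$, and use $\omega_j\nu_j(\mu)\le\mu$ together with \eqref{eq:T}.

If $\omega_j<\mu$, then $\nu_j(\mu)=1$, and so $\rho_j\ge v^0_j\ge1/3$. Such indices satisfy (iii), and they contribute at most $9n\le18T^3$ to the sum in (ii).

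Assume now that $\omega_j\ge\mu$, so that $\omega_j\rho_jv^0_j(\rho_j+v^0_j+\xi)=\mu$. If $j$ is soft, then $\omega_jv^0_j\ge\mu/(3\rho_j^2)$. As $u^\star_j\le1$, we obtain
\[
(u^\star_j/\rho_j)^2\le u^\star_j/\rho_j^2\le3\omega_ju^\star_jv^0_j/\mu\le3\Psi_j(z)/\mu\,.
\]
These terms add up to at most $2700T^3$, which proves (ii). For (iii), compare $\omega_j\rho_jv^0_j\ge\mu/3$ with $\omega_j\rho_jv^\star_j\le\Psi(z)\le900\mu T^3$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

\subsection{Description of the Algorithm}

The subroutine \textsc{Recenter} (Algorithm~\ref{alg:recenter}) performs one \emph{phase}, in which $\mu$ is divided by $4$. It uses the constants
\[
h\coloneqq\frac1{20T}\,,\qquad\ell\coloneqq\log(2700T^3)>9\,.
\]
It keeps two numbers $u_j,v_j$ for each index. For a hard index, they form an ordinary primal-dual iterate, whose product is steered towards $\pi_j$. For a soft index, $u_j$ is a proximal center and $v_j$ is a multiplier.

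\begin{algorithm}[ht]
\caption{\textsc{Recenter}}\label{alg:recenter}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$T\ge2$, $\mu>0$, and a vector $z$ on the curve at $\mu$.}
\Output{A vector $z^+$ on the curve at $\mu/4$, and a point $\bar w\in\cL$.}
$\nu_j\gets\nu_j(\mu/4)$, \ $\gamma_j\gets\gamma_{\nu_j}$, \ $v_j\gets v_j^0$ for all $j$; \ $\tau\gets0$\;
$u_j\gets\rho_j$ for hard $j$; \ $u_j\gets0$ for soft $j$\;
\While{$\tau<20\ell$}{
$d_j\gets u_j$ for hard $j$; \ $d_j\gets\min\{1,\gamma_j(v_j)\}$ for soft $j$; \ $y_j\gets(d_j,v_j)$\;
Find the point $w\in\cL$ whose pairs $w_j=(p_j,q_j)$ satisfy
\[
\begin{aligned}
&\frac{p_j}{u_j}+\frac{q_j}{v_j}=2+\frac1h\Big(\frac{\pi_j}{u_jv_j}-1\Big)&&\text{for hard }j,\\
&q_j=v_j-2hv_j\,\frac{p_j-d_j}{\rho_j}-\frac{\mu T}{10\,\omega_j\rho_j^2}(p_j-u_j)&&\text{for soft }j
\end{aligned}
\]\label{line:system}\;
$(\delta_j,\delta'_j)\gets h\big(\tfrac{p_j-u_j}{u_j},\tfrac{q_j-v_j}{v_j}\big)$ for hard $j$; \ $(\delta_j,\delta'_j)\gets h\big(\tfrac{p_j-u_j}{\rho_j},0\big)$ for soft $j$\;
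$N_j\gets\delta_j^2+\delta_j'^2$; \ $N\gets\sum_jN_j$; \ $\theta\gets1/\max\{1,20N\}$; \ $\eta\gets\theta h$; \ $\tau\gets\tau+\eta$\;
For hard $j$: \ $(u_j,v_j)\gets(1-\eta)(u_j,v_j)+\eta(p_j,q_j)$\;
For soft $j$: \ $v_j\gets v_j\exp(-\eta(p_j-d_j)/\rho_j)$; \ $u_j\gets$ the point of $[0,1]$ nearest to $u_j+\theta(p_j-u_j)$\;
}
Let $\bar y=(\bar d,\bar v)$ and $\bar w=(\bar p,\bar q)$ be the averages of $y$ and $w$ over all iterations, with weights $\eta/\tau$\;
$t_j\gets\min\{1,\bar d_j+\gamma_j(1)\}$; \ $z^+_j\gets(t_j,\gamma_j(t_j))$ for all $j$\;
\Return{$(z^+,\bar w)$}\;
\end{algorithm}

The algorithm \textsc{Cubic-IPM} runs one process for each $T\in\{2,4,8,\dots,2^{\lceil\log_2\sqrt n\rceil}\}$. The processes take turns, one linear system at a time. Each starts from $\mu=\omega_{\max}$ and $z_j=(1,\gamma_1(1))$, and repeats the following steps.
\begin{enumerate}
\item Compute $(z,\bar w)\gets\textsc{Recenter}(T,\mu,z)$.
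\item If $\mu\le\omega_{\min}$, set $\hat w\gets\bar w$ on the first such occasion, and $\hat w\gets(\hat w+\bar w)/2$ on later ones. If an $\eps$-solution is wanted and $\hat w$ gives one, return it.
\item If an exact solution is wanted, solve for the points of $\cL$ that vanish in the smaller coordinate of each pair $z_j$, breaking ties arbitrarily. If there is exactly one such point and it is nonnegative, return it.
\item Set $\mu\gets\mu/4$.
\end{enumerate}
Every output is checked, so it is correct. Since $1\le\cT\le\sqrt n$, one of the processes has $\cT\le T\le2\cT$.

\subsection{Invariants}

The next lemma does not involve $z^\star$, so it applies to every process. We write
\[
f_j\coloneqq1-\frac{u_jv_j}{\pi_j}\quad\text{for hard }j,\qquad\qquad g_j\coloneqq\frac{p_j-d_j}{\rho_j}\quad\text{for soft }j.
\]

\begin{lemma}\label{lem:invariants}
Every iteration of \textsc{Recenter} is well defined, and the following hold.
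\begin{enumerate}[label=(\roman*)]
\item $\theta N\le1/20$, and $\theta|\delta_j|,\theta|\delta'_j|\le1/4$ for all $j$.
\item For hard $j$, we have $u_j,v_j>0$, $|f_j|\le1/20$, and $|f^+_j|\le(1-\theta)|f_j|+\frac{21}{40}\theta^2N_j$.
\item For soft $j$, we have $v_j>0$, $h/\rho_j\le1/20$, and $|\eta g_j|\le3/10$.
\item If the loop ends, then $\bar w\in\cL$, the vector $z^+$ is on the curve at $\mu/4$, and $z^+_j\le\bar y_j+\nu_j(1,1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
While the positivity claims hold, each equation in line~\ref{line:system} describes a line of negative slope. Proposition~\ref{prop:system} then applies. Part (i) follows from the choice of $\theta$, since $\theta^2N\le1/20<1/16$.

For (ii), we argue by induction, starting from $f_j=0$. The update reads $u_j^+=u_j(1+\theta\delta_j)$ and $v_j^+=v_j(1+\theta\delta'_j)$, so it preserves positivity. The equation in line~\ref{line:system} says that
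\begin{equation}\label{eq:hardsum}
\delta_j+\delta'_j=\frac{f_j}{1-f_j}\,.
\end{equation}
Therefore, $f_j^+=(1-\theta)f_j-\theta^2(1-f_j)\delta_j\delta'_j$. This gives the bound on $|f_j^+|$. Together with $\theta N_j\le1/20$, it implies $|f_j^+|\le1/20$.

For (iii), positivity is clear, and $h/\rho_j\le hT=1/20$. Since $u_j,d_j\in[0,1]$, we have $|\eta g_j|\le\theta|\delta_j|+h/\rho_j\le3/10$.

For (iv), $\bar w$ is a convex combination of points of $\cL$. We claim that $y_j+\gamma_j(1)(1,1)\in K_{\nu_j}$ in every iteration. For hard $j$, part (ii) and \eqref{eq:hardweight} give
\[
u_jv_j\xi\ge\tfrac{19}{20}\pi_j\xi\ge\tfrac{19}{60}\mu/\omega_j\ge\nu_j\,.
\]
For soft $j$, either $d_j=\gamma_j(v_j)$ and $y_j\in K_{\nu_j}$, or $d_j=1$ and the shifted pair dominates $(1,\gamma_j(1))$. This proves the claim.

By convexity, $\bar y_j+\gamma_j(1)(1,1)\in K_{\nu_j}$. If $t_j<1$, it follows that $\gamma_j(t_j)\le\bar v_j+\gamma_j(1)$. The same inequality is trivial for $t_j=1$. Finally, $\gamma_j(1)\le t_j\le1$ and $\gamma_j(1)\le\nu_j$.
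\end{proof}

\section{Bounding the Number of Iterations in a Phase}\label{sec:analysis}

This section is devoted to the following statement.

\begin{theorem}\label{thm:phase}
If $z$ is $\mu$-centered, then \textsc{Recenter} stops after $O(T\log T)$ iterations, and $z^+$ is $(\mu/4)$-centered.
\end{theorem}

We define the potential $E\coloneqq\sum_jE_j$ by
\[
E_j\coloneqq
\begin{dcases}
\omega_j(u^\star_jv_j+v^\star_ju_j)+2\mu T^2|f_j|&\text{for hard }j,\\
\omega_j\rho_jD_j(v_j)+\frac{\mu}{400}\Big(\frac{u_j-u^\star_j}{\rho_j}\Big)^2&\text{for soft }j.
\end{dcases}
\]
Here $D_j(v)\coloneqq v^\star_j\log(v^\star_j/v)-v^\star_j+v\ge0$ is the relative entropy, with $0\log0=0$. All $E_j$ are nonnegative.

The next two lemmas bound the terms of \eqref{eq:monotone} for the points $w$ and $z^\star$. In their proofs we omit the index $j$ from the variables, and we use $u^\star v^\star=0$.

\begin{lemma}[Hard indices]\label{lem:hard}
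For a hard index $j$, every iteration satisfies
\[
\eta\,\omega_j(p_j-u^\star_j)(q_j-v^\star_j)\le-\Delta E_j-\mu T^2\theta N_j-\eta\Psi_j(y)+\tfrac{21}{20}\eta\,\omega_j\pi_j\,.
\]
\end{lemma}
\begin{proof}
Let $\psi\coloneqq\omega(u^\star v+v^\star u)=\Psi_j(y)$. The update is linear, so $\eta\omega(u^\star q+v^\star p)=\Delta\psi+\eta\psi$. The left-hand side of the claim therefore equals $\eta\omega pq-\Delta\psi-\eta\psi$.

We have $p=u(1+\delta/h)$ and $q=v(1+\delta'/h)$. We substitute $uv=\pi(1-f)$, the relation \eqref{eq:hardsum}, and $2\delta\delta'=(\delta+\delta')^2-N_j$. This gives
\[
\eta\omega pq=\eta\omega\pi(1-f)+\theta\omega\pi\Big(f+\frac{f^2}{2h(1-f)}\Big)-\theta\,\frac{\omega\pi(1-f)}{2h}\,N_j\,.
\]
Recall that $|f|\le1/20$ and $1/(2h)=10T$, and use \eqref{eq:hardweight}. The first term is at most $\frac{21}{20}\eta\omega\pi$. The second is at most $\theta\mu T|f|(1+\frac{10}{19}T)\le2\mu T^2\theta|f|$. The third is at most $-3\mu T^2\theta N_j$.

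By Lemma~\ref{lem:invariants}(ii), $\theta|f|\le-\Delta|f|+\frac{21}{40}\theta N_j$. Hence,
\[
\eta\omega pq\le\tfrac{21}{20}\eta\omega\pi-2\mu T^2\Delta|f|-\big(3-\tfrac{21}{20}\big)\mu T^2\theta N_j\,,
\]
and the claim follows.
\end{proof}

\begin{lemma}[Soft indices]\label{lem:soft}
For a soft index $j$, every iteration satisfies
\[
\eta\,\omega_j(p_j-u^\star_j)(q_j-v^\star_j)\le-\Delta E_j-\mu T^2\theta N_j-\frac\eta2\Psi_j(y)+\frac{5\eta\mu}{4(\zeta_j+\xi)}\,.
\]
\end{lemma}
\begin{proof}
By the equation in line~\ref{line:system}, and since $\eta T=\theta/20$, the left-hand side equals
\begin{equation}\label{eq:split}
\eta\omega\,(p-u^\star)(v-v^\star-2hvg)\;-\;\frac{\mu}{200\rho^2}\,\theta(p-u)(p-u^\star)\,.
\end{equation}

\emph{The proximal term.} Let $\tilde u\coloneqq u+\theta(p-u)$. Then
\[
2\theta(p-u)(p-u^\star)=(\tilde u-u^\star)^2-(u-u^\star)^2+\theta(2-\theta)(p-u)^2\,.
\]
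As $u^\star\in[0,1]$, we have $|u^+-u^\star|\le|\tilde u-u^\star|$. Also, $(p-u)^2=400T^2\rho^2N_j$. The second term of \eqref{eq:split}, with its sign, is thus at most
\begin{equation}\label{eq:prox}
-\frac\mu{400}\,\Delta\Big(\frac{u-u^\star}{\rho}\Big)^2-\mu T^2\theta N_j\,.
\end{equation}

\emph{The multiplier term.} Writing $p-u^\star=\rho g+(d-u^\star)$, we get
\[
(p-u^\star)(v-v^\star-2hvg)=\rho g(v-v^\star)+dv-v^\star d-u^\star v-2h\rho vg^2-2hvg(d-u^\star)\,.
\]
Since $d,u^\star\in[0,1]$ and $h/\rho\le1/20$, the last summand satisfies
\[
-2hvg(d-u^\star)\le h\rho vg^2+\frac h\rho\,v(d-u^\star)^2\le h\rho vg^2+\frac{dv+u^\star v}{20}\,.
\]
Next, we use $e^{-t}\le1-t+t^2$ for $|t|\le1$, which applies to $t=\eta g$ by Lemma~\ref{lem:invariants}(iii). It gives
\[
\Delta D_j=\eta gv^\star+v(e^{-\eta g}-1)\le-\eta g(v-v^\star)+\eta^2vg^2\,.
\]
As $\eta\le h$, the terms in $g^2$ have a nonpositive sum. The first term of \eqref{eq:split} is therefore at most
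\[
-\omega\rho\,\Delta D_j+\eta\omega\Big(\tfrac{21}{20}dv-\tfrac{19}{20}(u^\star v+v^\star d)\Big)\,.
\]
We have $d\le\gamma_j(v)$, so Lemma~\ref{lem:self} applies to the pair $(d,v)$. With $\lambda=1/4$, it bounds the expression in parentheses by $-\frac12(u^\star v+v^\star d)+5\nu_j/(\zeta_j+\xi)$. We conclude by using $\omega_j\nu_j\le\mu/4$ and adding \eqref{eq:prox}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
We first bound the initial potential $E^0$. A hard index contributes $\Psi_j(z)$. For a soft index, Lemma~\ref{lem:centered}(iii) gives
\[
\omega_j\rho_jD_j(v^0_j)\le\ell\,\omega_j\rho_jv^\star_j+\omega_j\pi_j\le\ell\,\Psi_j(z)+\omega_j\pi_j\,.
\]
The proximal centers start at $0$. By parts (i) and (ii) of the same lemma,
\[
E^0\le(900\ell+60+7)\,\mu T^3\le910\,\ell\mu T^3\,.
\]

Now add the inequalities of Lemmas~\ref{lem:hard} and~\ref{lem:soft} over all indices. The left-hand sides have a nonnegative sum by \eqref{eq:monotone}. By Lemma~\ref{lem:centered}(i) and \eqref{eq:T}, the last terms on the right add up to at most $(63+\frac54)\eta\mu T^3$. Also, $\Psi_j(y)\ge0$ for all $j$. Summing over the iterations performed so far, we obtain
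\begin{equation}\label{eq:energy}
E+\mu T^2\sum\theta N+\frac12\sum\eta\,\Psi(y)\le E^0+65\,\tau\mu T^3\le2300\,\ell\mu T^3\,,
\end{equation}
where we used $\tau\le20\ell+h\le21\ell$. All three terms on the left are nonnegative.

An iteration with $\theta=1$ increases $\tau$ by $h$, so there are at most $400\ell T+1$ of these. An iteration with $\theta<1$ has $\theta N=1/20$, so by \eqref{eq:energy} there are at most $46000\,\ell T$ of those. The loop therefore ends after $O(T\log T)$ iterations.

At that point $\tau\ge20\ell$, and the first inequality of \eqref{eq:energy} yields
\[
\Psi(\bar y)\le 2E^0/\tau+130\mu T^3\le221\mu T^3\,.
\]
By Lemma~\ref{lem:invariants}(iv),
\[
\Psi(z^+)\le\Psi(\bar y)+\sum_j\omega_j\nu_j\zeta_j\le221\mu T^3+\frac{n\mu}4\le900\,\frac\mu4\,T^3\,.\qedhere
\]
\end{proof}

\section{Recovering a Solution}\label{sec:recover}

Centered points need not lie in $\cL$. We show that they nevertheless reveal the support of $z^\star$, and that the averages $\bar w$ combine into approximate solutions.

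\begin{lemma}\label{lem:identify}
Let $z=(x,s)$ be $\mu$-centered with $\mu\le\omega_{\min}$, and let $\zeta_j>900T^3\sqrt{3\mu/\omega_j}$. Then $x_j>s_j$ if $x^\star_j>0$, and $s_j>x_j$ if $s^\star_j>0$.
\end{lemma}
\begin{proof}
Suppose that $x^\star_j=\zeta_j$ and $s_j\ge x_j$. Then $\mu/\omega_j=x_js_j(x_j+s_j+\xi)\le3s_j^2$. On the other hand, $\omega_j\zeta_js_j\le\Psi(z)\le900\mu T^3$. Together these give $\zeta_j\le900T^3\sqrt{3\mu/\omega_j}$, a contradiction. The other case is symmetric.
\end{proof}

\begin{lemma}\label{lem:average}
If $z$ is $\mu$-centered and $\mu\le\omega_{\min}$, then the output of \textsc{Recenter} satisfies
\[
\bar w\ge z^+-\frac z{10}-O\Big(\frac{T^6\mu}{\omega_{\min}}\Big)\1\,,\qquad\Psi(\bar w)\le O(T^9\mu)\,.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:invariants}(iv) and $\nu_j\le\mu/\omega_{\min}$, it suffices to prove the first bound with $\bar y$ in place of $z^+$.

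For hard $j$, we have $\eta p_j=\Delta u_j+\eta u_j$. Summing over the iterations gives $\bar p_j\ge\bar d_j-\rho_j/\tau\ge\bar d_j-\rho_j/10$. In the same way, $\bar q_j\ge\bar v_j-v^0_j/10$.

Let $j$ be soft. The inequality $\log t\le t-1$ at $t=v/(2v^\star_j)$ gives $D_j(v)\ge v/2-v^\star_j$, and this is trivial if $v^\star_j=0$. By \eqref{eq:energy}, throughout the phase we have
\begin{equation}\label{eq:vbound}
\omega_j\rho_jv_j\le2E+2\Psi(z)\le5000\,\ell\mu T^3\,.
\end{equation}
Initially $\omega_j\rho_jv^0_j\ge\mu/3$, so $v_j/v^0_j\le15000\,\ell T^3\le e^{2\ell}$. The sum of $\eta g_j$ over all iterations is $-\log(v_j/v^0_j)$ for the final $v_j$, which is at least $-2\ell$. As $p_j=d_j+\rho_jg_j$, we get $\bar p_j\ge\bar d_j-\rho_j/10$.

For the second coordinate, \eqref{eq:vbound} and $\rho_j\ge1/T$ give $v_j=O(\ell T^4\mu/\omega_j)$. By line~\ref{line:system} and Lemma~\ref{lem:invariants},
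\[
|\eta q_j|\le hv_j+2hv_j|\eta g_j|+\frac{\mu T}{10\,\omega_j\rho_j}\,\theta|\delta_j|=O(\ell T^4\mu/\omega_j)\,.
\]
There are $O(\ell T)$ iterations and $\tau\ge20\ell$. Thus, both $\bar v_j$ and $|\bar q_j|$ are $O(T^6\mu/\omega_j)$. This proves the first bound.

For the second bound, consider one iteration. For hard $j$, we have $\eta w_j\le(u_j^+,v_j^+)$, and so $\eta\Psi_j(w)\le E^+_j$. For soft $j$, we have $|\eta p_j|\le h+\rho_j|\eta g_j|\le\rho_j$, and so $\eta\Psi_j(w)\le\Psi_j(z)+\omega_j|\eta q_j|$. With $n\le2T^3$, it follows that $\eta\Psi(w)=O(\ell T^7\mu)$. Summing over the iterations and dividing by $\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Consider a process with $\cT\le T\le2\cT$. Its starting point is centered. By Theorem~\ref{thm:phase}, each of its phases takes $O(\cT\log n)$ linear systems and ends at a centered point. The other processes multiply the total by $O(\log n)$. It remains to count the phases.

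(i) After $O(1+\log M)$ phases we have $\mu\le\omega_{\min}$. From then on, let $z^{(0)},z^{(1)},\dots$ be the centered points. Let $\bar w^{(k)}$ be the average returned together with $z^{(k+1)}$, and let $\hat w^{(k+1)}$ be the value of $\hat w$ after this phase. By Lemma~\ref{lem:average},
\[
\bar w^{(k)}\ge z^{(k+1)}-z^{(k)}/10-\eps_k\1\,,\qquad\eps_k=O(4^{-k}T^6)\,.
\]
We claim that $\hat w^{(k)}\ge z^{(k)}/2-e_k\1$, where $e_1\coloneqq1+\eps_0$ and $e_{k+1}\coloneqq(e_k+\eps_k)/2$. This holds for $k=1$ because $z^{(0)}\le\1$. Inductively,
\[
\hat w^{(k+1)}=\frac{\hat w^{(k)}+\bar w^{(k)}}2\ge\frac{z^{(k+1)}}2+\Big(\frac14-\frac1{20}\Big)z^{(k)}-e_{k+1}\1\,,
\]
which proves the claim.

Hence, $\hat w^{(k)}\ge-O(2^{-k}T^6)\1$. By linearity and Lemma~\ref{lem:average}, we also have $\Psi(\hat w^{(k)})\le O(2^{-k}T^9\omega_{\min})$. The point $\hat w^{(k)}$ lies in $\cL$, so this value is its duality gap. It gives an $\eps$-solution for some $k=O(\log(n/\eps))$.

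(ii) After $O(\log(nM/\zeta_{\min}))$ phases, Lemma~\ref{lem:identify} applies to every index. The coordinates set to zero in Step~3 are then exactly the zero coordinates of $z^\star$. Suppose that another point of $\cL$ vanished on them. Moving slightly from $z^\star$ towards it would give a second solution, which is excluded. So Step~3 returns $z^\star$.
\end{proof}

\section{Perturbed Programs}\label{sec:smoothed}

Let $\bar\cL$ be the affine space for the data $(\mA,\bar b,\bar c)$. The perturbed program has $\cL=\bar\cL+(\alpha/X,\beta/S)$. In this section we write $\alpha_j$ and $\beta_j$ for the normalized shifts, whose densities are at most $1/\sigma$.

\begin{lemma}\label{lem:anti}
For every $j\in[n]$ and $t>0$, the probability that $\cL$ contains a solution with $x_j+s_j\le t$ is at most $4t/\sigma$.
\end{lemma}
\begin{proof}
Condition on all shifts with index $i\ne j$. Let $C\subseteq\R^2$ consist of the $j$th pairs of those $(x,s)\in\bar\cL$ for which $x_i+\alpha_i$ and $s_i+\beta_i$ are nonnegative with product zero, for all $i\neq j$. The set $C$ does not depend on $(\alpha_j,\beta_j)$.

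Any two such points satisfy $(x_i-x'_i)(s_i-s'_i)\le0$ for $i\ne j$. By \eqref{eq:monotone}, they satisfy $(x_j-x'_j)(s_j-s'_j)\ge0$. In other words, no point of $C$ lies strictly above and strictly to the left of another. Let
\[
C^\searrow\coloneqq\{(a,a')\in\R^2:\ a\ge x\text{ and }a'\le s\text{ for some }(x,s)\in C\}\,.
\]
Every horizontal or vertical section of this set is empty, a half-line, or a line.

Let $P\coloneqq(-\alpha_j,-\beta_j)$. If a solution as in the statement exists, then $C$ meets the square $P+[0,t]^2$. It follows that $P+(t,0)\in C^\searrow$, while $P+(-t,2t)\notin C^\searrow$. We distinguish two cases according to the point $P+(-t,0)$.

If it is not in $C^\searrow$, then $\alpha_j$ lies in an interval of length $2t$ determined by $\beta_j$. If it is in $C^\searrow$, then $\beta_j$ lies in an interval of length $2t$ determined by $\alpha_j$. Each of these events has probability at most $2t/\sigma$.
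\end{proof}

\begin{lemma}\label{lem:unique}
Almost surely, $\cL$ contains at most one solution, and every solution satisfies $x+s>\0$.
\end{lemma}
\begin{proof}
The second claim follows from Lemma~\ref{lem:anti} by letting $t\to0$. Assume that it holds, and let $(x,s)\neq(x',s')$ be solutions. By \eqref{eq:monotone}, we have $\sum_j\omega_j(x_js'_j+x'_js_j)\le0$. So $xs'=x's=\0$, and the two solutions have the same support. The line through them leaves the nonnegative orthant. Its exit point is a solution with $x_j+s_j=0$ for some $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smoothed}]
By Lemma~\ref{lem:unique}, Theorem~\ref{thm:det}(ii) applies almost surely on $\cE$. It gives
\[
N_{\rm sys}=O\big(\cT\log^2(n)\log(nM/\zeta_{\min})\big)\,.
\]
Let $a\coloneqq n^{-1/2}$ and $\Phi\coloneqq\sum_j1/(\zeta_j+a)$. We claim that $\cT\le\Phi^{1/3}$. This is clear if $\Phi^{1/3}\ge\sqrt n$. Otherwise, let $T\coloneqq\Phi^{1/3}$, and note that $T\ge(n/2)^{1/3}\ge1$. Then $1/T\ge a$, and so $\sum_j1/(\zeta_j+1/T)\le\Phi=T^3$. This is the condition of Definition~\ref{def:T}.

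For $\zeta_j\in[0,1]$, we have $1/(\zeta_j+a)\le1+\int_0^11[\zeta_j\le t]\,(t+a)^{-2}\,dt$. Lemma~\ref{lem:anti} therefore yields
\[
\E[\cT^31_\cE]\le\E[\Phi1_\cE]\le n+\frac{4n}\sigma\int_0^1\frac{t\,dt}{(t+a)^2}=O\Big(\frac{n\log n}\sigma\Big)\,.
\]
The same lemma gives $\Pr[\cE\text{ and }\zeta_{\min}\le t]\le4nt/\sigma$ for all $t>0$. Hence,\[
\E\big[\log^{3/2}(nM/\zeta_{\min})\,1_\cE\big]=O\big(\log^{3/2}(nM/\sigma)\big)\,.
\]
The theorem follows from H\"older's inequality with exponents $3$ and $3/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:elastic}]
We return to the original units. The shifts are nonnegative, so they relax both the primal and the dual program. An optimal pair therefore exists. We mark its coordinates with a tilde, and use plain letters for these coordinates minus their shifts. The plain variables satisfy the unperturbed equality constraints. For the dual slacks, these read $s_p+s_q=w$ and $s_x-s_{x'}=c+\mB^\top s_q$.

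We have $u\le\tilde x+\tilde x'\le3u$ and $w\le\tilde s_p+\tilde s_q\le3w$. This bounds these four vectors. It also shows that $|x|\le2u$ and $|s_q|\le2w$.

By complementarity and the two lower bounds, $\tilde s_x\tilde s_{x'}=\0$ and $\tilde p\tilde q=\0$. It is thus enough to bound the differences $\tilde p-\tilde q$ and $\tilde s_x-\tilde s_{x'}$. The vectors $p-q=\mB x-e$ and $s_x-s_{x'}$ are at most twice their scales in absolute value, and the shifts change them by at most one more scale. So the optimal pair is always bounded. The normalized shifts have density $3/\sigma$, and Theorem~\ref{thm:smoothed} applies with $\sigma/3$ in place of $\sigma$.
\end{proof}

\begin{remark}[Convex quadratic programs]\label{rem:qp}
Equality in \eqref{eq:monotone} was used only to identify $\Psi$ with the duality gap in Theorem~\ref{thm:det}(i). Theorems~\ref{thm:det}(ii) and~\ref{thm:smoothed} therefore hold for every $n$-dimensional affine space satisfying \eqref{eq:monotone}. The linear systems are then those describing the intersection of $\cL$ with $n$ lines, as in Proposition~\ref{prop:system}. This covers monotone linear complementarity problems. It also covers the minimization of $\frac12\pr x{\mQ x}+\pr cx$ subject to $\mA x=b$ and $x\ge\0$, for any positive semidefinite $\mQ$. In that case $\cL$ is given by $\mA x=b$ and $s-\mQ x-c\in\im(\mA^\top)$, and the perturbation again moves the lower bounds by $\alpha$ and the costs by $\beta$.
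\end{remark}

\end{document}
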